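\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Pathwise Proof for the Spectrally Negative\\
Bail-Out Dividend Problem with Bounded Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\'erez, Yamazaki and Yu proved that a refraction-reflection strategy solves the
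bail-out dividend problem with a bounded dividend rate. Their surplus is a spectrally
negative L\'evy process with finite mean whose drift, in the bounded variation case,
exceeds the maximal rate. We give a short proof of their theorem under the same
assumptions. The candidate is compared with an arbitrary strategy on each path, and the
Markov property determines the sign of the expected difference. The proof needs no
smoothness of the value function, no It\^o formula and no variational inequality.
It also recovers the value function in terms of scale functions.
\end{abstract}

\section{Introduction}

The shareholders in the bail-out dividend problem collect dividends from a company and
must supply, at a cost $\beta>1$ per unit, whatever capital keeps its surplus
non-negative. When the surplus is a spectrally negative L\'evy process and dividends are
unrestricted, Avram et al.\ \cite{APP} found that reflection at two barriers is optimal.

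Here dividends are paid at a rate of at most $\delta$. Without capital injection, this
restriction was studied in \cite{JS,AT} for Brownian motion with drift and in \cite{KLP}
for spectrally negative processes. With capital injection, the spectrally positive case
was settled in \cite{PYdual}. The spectrally negative case is the theorem of P\'erez,
Yamazaki and Yu \cite{PYY}. It assumes a finite mean and, for paths of bounded variation,
a drift larger than $\delta$. It states that one should pay at full rate above an
explicit threshold $b^*$, pay nothing below it, and inject capital only at zero.

The proof in \cite{PYY} computes the net present value (NPV) of every such
\emph{refraction-reflection strategy} from the fluctuation theory of \cite{PY}. It then
establishes smooth fit, applies the generator, bounds the slope, and invokes a
verification lemma based on the Meyer--It\^o formula. Noba \cite{Noba} extended the
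result to a class of processes with two-sided jumps. He finds the slope of the NPV by
perturbing the initial surplus and passing to the limit along sequences of stopping
times, and he also concludes with a verification lemma. More recently, It\^o's formula
was avoided in \cite{Noba26} by dynamic programming, for periodic dividends in Markov
additive models. Bounded rates in diffusion models are treated in \cite{GMRR} by
viscosity methods.

Our aim is to prove the theorem of \cite{PYY} without analysing any NPV beforehand.
There are two steps.
\begin{itemize}
\item[(1)] On each path, an extra unit of dividend paid at time $t$ raises the discounted
injections by at least $e^{-q\kappa_t}$, and a unit withheld lowers them by at most this
amount. Here $q$ is the discount rate and $\kappa_t$ is the time of the
\emph{candidate's} next injection. This bound holds against every competing strategy
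(Lemma~\ref{lem:path}).
\item[(2)] Given the past, the expected cost $\beta e^{-q(\kappa_t-t)}$ is a
non-increasing function of the candidate's current surplus, and it crosses $1$ at $b^*$.
The candidate therefore pays when a dividend is worth its cost and refrains when it is
not, so no competitor can gain.
\end{itemize}
The usual difficulty with downward jumps is that the NPV has different forms in the
regions between which the surplus can jump. This does not arise here, since no generator
is applied. Apart from textbook facts, we use the existence of the refracted and
refracted-reflected processes \cite{KL,PY} and one identity, the ruin transform of the
refracted process \cite{KL}. In the optimality proof, this identity serves only to
recognize $b^*$ as the crossing point in (2). No result of \cite{PYY} is used.

Several of the ideas have earlier sources. The descriptions of $b^*$ and of the slope of
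the value function through the ruin time are due to \cite{PYY}, and they are also central
in \cite{Noba}. A link between marginal values and absorption at zero appears in
\cite{KS,FS}. Step (1) rests on the fact that a maximum lies above its tangent at a
maximizer, which also underlies the derivative of the reflection map in \cite{MM}.
Step (2) is a first-order condition for a concave problem, in the manner of \cite{CH,BR}.
Our contribution is to combine these into a direct comparison, which we have not found in
the literature on this problem.

Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:strat} describes the
candidate strategies. The threshold is identified in Section~\ref{sec:threshold}, and
optimality is proved in Section~\ref{sec:verif}. Section~\ref{sec:value} derives the
explicit value function, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

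\subsection{Spectrally Negative L\'evy Processes}

Let $X$ be a L\'evy process with no positive jumps and with non-monotone paths, and let
$(\F_t)$ be its completed filtration. Under $\p_x$ it starts at $x$. Its Laplace exponent
is $\psi(\theta):=\log\E_0e^{\theta X_1}$, $\theta\ge0$. If $X$ has bounded variation,
then $X_t=X_0+ct-S_t$ for a constant $c>0$ and a driftless subordinator $S$.

\subsection{Bail-Out Dividends with a Bounded Rate}

Fix $q>0$, $\delta>0$ and $\beta>1$. An admissible strategy $\pi=(L^\pi,R^\pi)$ has two
parts. The dividends are $L^\pi_t=\int_0^t\ell^\pi_s\dd s$, where $\ell^\pi$ is
progressively measurable with values in $[0,\delta]$. The injections $R^\pi$ are adapted,
non-decreasing and right-continuous, with $R^\pi_{0-}=0$. We require that, almost surely,
\[
X_t-L^\pi_t+R^\pi_t\ge0\quad\text{for all }t\ge0,
\qquad \int_{[0,\infty)}e^{-qt}\dd R^\pi_t<\infty .
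\]
The expected NPV and the value function are
\[
v_\pi(x):=\E_x\Big[\int_0^\infty e^{-qt}\ell^\pi_t\dd t
-\beta\int_{[0,\infty)}e^{-qt}\dd R^\pi_t\Big],
\qquad v(x):=\sup_\pi v_\pi(x),\qquad x\in\R .
\]
Thus $v_\pi(x)\in[-\infty,\delta/q]$. The two assumptions of \cite{PYY} are in force
throughout.

\begin{assump}\label{as:mean}
The mean $\E_0X_1=\psi'(0+)$ is finite.
\end{assump}

\begin{assump}\label{as:drift}
If $X$ has bounded variation, then $c>\delta$.
\end{assump}

We write $Y_t:=X_t-\delta t$ and $\psi_Y(\theta):=\psi(\theta)-\delta\theta$, and we use
the conventions $\inf\varnothing=\infty$ and $e^{-\infty}=0$.

\section{Refraction-Reflection Strategies}\label{sec:strat}

Put $r_b(z):=\delta\one_{\{z>b\}}$ for $b>0$, and $r_0(z):=\delta$. The
refraction-reflection strategy $\pi^b=(L,R)$, its rate $\ell$ and its surplus $U$ satisfy
\begin{equation}\label{eq:U}
U_t=X_t-L_t+R_t,\qquad \ell_t=r_b(U_t),\qquad L_t=\int_0^t\ell_s\dd s,\qquad
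R_t=\sup_{0\le s\le t}(L_s-X_s)^+ .
\end{equation}
For $b>0$, this adapted process is constructed in \cite[Section 2.2]{PY}; see also
\cite[(2.3)]{Noba}. For $b=0$, it is $Y$ reflected at zero. We write $v_b:=v_{\pi^b}$.

\begin{remark}
For $b=0$, the rate in \cite{PYY} is written as $\delta\one_{\{U_t>0\}}$. The threshold
$0$ is selected only when $X$ has bounded variation, and then the two rules agree.
Indeed, under either rule $U'_t\ge c-\delta>0$ for almost every $t$, whereas the
derivative of a non-negative function cannot be positive at an interior zero. So $U$
spends no time at $0$.
\end{remark}

Omitting the injections gives the refracted process $A$, which solves
\begin{equation}\label{eq:A}
A_t=X_t-\int_0^tr_b(A_s)\dd s .
\end{equation}
For $b>0$, a strong solution exists under Assumption~\ref{as:drift} by
\cite[Theorem 1]{KL}. For $b=0$, we have $A=Y$. Define the ruin transform
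\[
p_b(x):=\E_xe^{-q\tau},\qquad \tau:=\inf\{t\ge0:A_t<0\},
\]
so that $p_b(x)=1$ for $x<0$. The first injection time of $\pi^b$ and its next injection
time after $t$ are
\[
\kappa:=\inf\{s\ge0:R_s>0\},\qquad \kappa_t:=\inf\{s\ge t:R_s>R_t\}.
\]

\begin{lemma}\label{lem:basic}
Let $b\ge0$ and $x\in\R$.
\begin{itemize}
\item[(i)] The strategy $\pi^b$ is admissible and $v_b(x)$ is finite. Moreover,
$v_0(y)\to\delta/q$ as $y\to\infty$.
\item[(ii)] The function $p_b$ is non-increasing.
\item[(iii)] We have $\E_xe^{-q\kappa}=p_b(x)$ and
$\E_x[e^{-q\kappa_t}\mid\F_t]=e^{-qt}p_b(U_t)$ for $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:U}, $U\ge0$ and $R_t\le M_t:=\sup_{s\le t}(-Y_s)^+$. By
Assumption~\ref{as:mean}, $Y-Y_0$ is the sum of a linear drift, a square-integrable
L\'evy martingale and a compound Poisson process with integrable jumps. Hence
$\E_xM_t\le|x|+C(1+t)$ for some constant $C$, and
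\[
\E_x\int_{[0,\infty)}e^{-qt}\dd R_t\le\int_0^\infty qe^{-qt}\,\E_xM_t\dd t<\infty .
\]
The bound tends to $0$ as $x\to\infty$, by dominated convergence.

(ii) Let $A$ and $\tilde A$ solve \eqref{eq:A} on a common time interval, with the same
increments of $X$ and with $A_0\le\tilde A_0$. The difference $\tilde A-A$ is Lipschitz.
Its derivative is almost everywhere $r_b(A)-r_b(\tilde A)$, which is non-negative
wherever $\tilde A-A<0$. So the difference never becomes negative. This proves (ii). It
also shows that \eqref{eq:A} has at most one solution on each path and each interval
starting at $0$.

(iii) Fix $t$, put $\zeta:=\kappa_t-t$, and let
\[
B_s:=U_t+(X_{t+s}-X_t)-(L_{t+s}-L_t)=U_{t+s}-(R_{t+s}-R_t),\qquad s\ge0 .
\]
By \eqref{eq:U}, $\zeta=\inf\{s\ge0:B_s<0\}$, and $B_s=U_{t+s}$ for $s<\zeta$. If
$\zeta<\infty$, then $U_{t+\zeta}=0$, so for $b>0$ right-continuity gives
$B_s\le U_{t+s}<b$ on some interval $[\zeta,\zeta+\varepsilon)$. Thus, for every $b\ge0$,
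we have $r_b(U_{t+s})=r_b(B_s)$ on $[0,\zeta+\varepsilon)$. On this interval $B$ solves
\eqref{eq:A} with $X$ replaced by $U_t+X_{t+\cdot}-X_t$. By uniqueness, $\zeta$ is the
ruin time of the refracted process started at $U_t$ and driven by increments that are
independent of $\F_t$. This gives the second identity. The first is the case $t=0$ when
$x\ge0$, and it is trivial when $x<0$.
\end{proof}

\section{Selection of the Threshold}\label{sec:threshold}

The threshold of \cite{PYY} is defined through scale functions; see
\cite[Chapter 8]{Kyp} for the following facts. The $q$-scale functions $W$ of $X$ and
$\WW$ of $Y$ vanish on $(-\infty,0)$. On $[0,\infty)$ they are strictly increasing and
locally absolutely continuous, with
\[
\int_0^\infty e^{-\theta x}W(x)\dd x=\frac1{\psi(\theta)-q},\qquad
\int_0^\infty e^{-\theta x}\WW(x)\dd x=\frac1{\psi_Y(\theta)-q}
\]
for all $\theta>0$ at which the respective denominator is positive. If $X$ has unbounded
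variation, then $W(0)=0$. Let $\varphi$ be the positive root of $\psi_Y=q$, and set
\[
Z(x):=1+q\int_0^xW(y)\dd y,\qquad
J(b):=\int_0^\infty e^{-\varphi y}W(b+y)\dd y,\qquad
k(b):=\frac{qJ(b)}{\varphi J(b)-W(b)} .
\]
Since $\psi(\varphi)-q=\delta\varphi$, the function $J$ is finite and continuous, and
$\varphi J(0)=1/\delta$. The denominator of $k(b)$ equals
$\int_0^\infty e^{-\varphi y}W'(b+y)\dd y>0$.

The ruin identity of Kyprianou and Loeffen \cite[Theorem 5(ii)]{KL} states that, for
$x,b\ge0$,
\begin{equation}\label{eq:KL}
p_b(x)=u_b(x)+\delta\int_b^x\WW(x-y)\,u_b'(y)\dd y,\qquad u_b:=Z-k(b)W .
\end{equation}
Integrals of this type vanish for $x\le b$. At $b=0$, \eqref{eq:KL} is a form of the
classical ruin identity for $Y$ \cite[Theorem 8.1(ii)]{Kyp}: both sides have Laplace
transform $(\psi_Y(\theta)/\theta-q/\varphi)/(\psi_Y(\theta)-q)$.

As in \cite{PYY}, define
\[
f(b):=\frac{\beta Z(b)-1+\beta qJ(b)}{\varphi J(b)},\qquad
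g(b):=\beta Z(b)-1-W(b)f(b),\qquad
b^*:=\inf\{b\ge0:g(b)\le0\}.
\]
The next lemma contains all that the optimality proof needs from this section.

\begin{lemma}\label{lem:threshold}
The threshold $b^*$ is finite, and it is positive if $X$ has unbounded variation. We have
$\beta p_{b^*}(b^*)\le1$, with equality if $b^*>0$. Consequently,
\begin{equation}\label{eq:sign}
\big(1-\beta p_{b^*}(z)\big)\big(a-r_{b^*}(z)\big)\le0
\qquad\text{for all }z\ge0\text{ and }a\in[0,\delta].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:KL}, $\nu(b):=p_b(b)=Z(b)-k(b)W(b)$ is continuous on $[0,\infty)$.
Substituting $Z=\nu+kW$ and $qJ=k(\varphi J-W)$ into the definitions gives
\begin{equation}\label{eq:fg}
f=\beta k+\frac{\beta\nu-1}{\varphi J},\qquad
g=(\beta\nu-1)\,\frac{\varphi J-W}{\varphi J} .
\end{equation}
Hence $b^*=\inf\{b\ge0:\beta\nu(b)\le1\}$. Since $A\ge Y$, we have
$\nu(b)\le p_0(b)\to0$ as $b\to\infty$, so $b^*<\infty$. In the unbounded variation case
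$\beta\nu(0)=\beta>1$. The claims about $b^*$ now follow from the continuity of $\nu$.

For \eqref{eq:sign} we use Lemma~\ref{lem:basic}(ii). If $z>b^*$ or $b^*=0$, then
$\beta p_{b^*}(z)\le1$ and $r_{b^*}(z)=\delta$. Otherwise $\beta p_{b^*}(z)\ge1$ and
$r_{b^*}(z)=0$.
\end{proof}

\section{Verification of Optimality}\label{sec:verif}

We now prove the main theorem of \cite{PYY}. The same argument gives a tangent inequality
for $v$, which we record for use in Section~\ref{sec:value}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:mean} and~\ref{as:drift}, the strategy $\pi^{b^*}$ is optimal,
so that $v=v_{b^*}$ on $\R$. Moreover,
\begin{equation}\label{eq:tangent}
v(x+h)\le v(x)+\beta p_{b^*}(x)\,h,\qquad x,h\in\R .
\end{equation}
\end{theorem}

We run $\pi^b$ on the path $X$ and a competitor on the path $X+h$. Optimality requires
only the case $h=0$.

\begin{lemma}[Pathwise comparison]\label{lem:path}
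Let $b\ge0$ and $h\in\R$, and let $\pi$ be admissible for $X+h$. Then, almost surely,
\begin{equation}\label{eq:path}
\int_{[0,\infty)}e^{-qt}\dd R^\pi_t-\int_{[0,\infty)}e^{-qt}\dd R_t
\ \ge\ \int_0^\infty e^{-q\kappa_t}(\ell^\pi_t-\ell_t)\dd t-he^{-q\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
We claim that, for every $s\ge0$,
\begin{equation}\label{eq:fixed}
R^\pi_s-R_s\ \ge\ \int_0^\infty\one_{\{R_t<R_s\}}(\ell^\pi_t-\ell_t)\dd t
-h\one_{\{R_s>0\}} .
\end{equation}
If $R_s=0$, this says only that $R^\pi_s\ge0$. Suppose that $R_s>0$. The path $L-X$ jumps
only upward, so it is upper semicontinuous. There is therefore a first time $G\in[0,s]$
at which it attains its maximum $R_s$ over $[0,s]$, and $\{t:R_t<R_s\}=[0,G)$. The
competitor's surplus is non-negative at time $G$, so
\[
R^\pi_s\ \ge\ R^\pi_G\ \ge\ L^\pi_G-X_G-h\ =\ R_s+(L^\pi_G-L_G)-h .
\]
This is \eqref{eq:fixed}.

Multiply \eqref{eq:fixed} by $qe^{-qs}$ and integrate over $s\ge0$. By Fubini's theorem,
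the left side becomes that of \eqref{eq:path}. So does the right side, because
\[
\int_0^\infty qe^{-qs}\one_{\{R_s>R_t\}}\dd s=e^{-q\kappa_t},\qquad
\int_0^\infty qe^{-qs}\one_{\{R_s>0\}}\dd s=e^{-q\kappa}.
\]
The interchange is justified by $|\ell^\pi-\ell|\le\delta$ and $\kappa_t\ge t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b=b^*$, and let $\pi$ be admissible for the initial surplus $x+h$. We apply
Lemma~\ref{lem:path}, then condition on $\F_t$ using Lemma~\ref{lem:basic}(iii), and
finally use \eqref{eq:sign}:
\begin{align*}
v_\pi(x+h)-v_{b^*}(x)
&\le\E_x\int_0^\infty\big(e^{-qt}-\beta e^{-q\kappa_t}\big)(\ell^\pi_t-\ell_t)\dd t
  +\beta h\,\E_xe^{-q\kappa}\\
&=\E_x\int_0^\infty e^{-qt}\big(1-\beta p_{b^*}(U_t)\big)
  \big(\ell^\pi_t-r_{b^*}(U_t)\big)\dd t+\beta p_{b^*}(x)\,h\\
&\le\beta p_{b^*}(x)\,h .
\end{align*}
Here $v_{b^*}(x)$ is finite by Lemma~\ref{lem:basic}(i), and both integrands are bounded
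in absolute value by $(1+\beta)\delta e^{-qt}$. Taking $h=0$ gives $v=v_{b^*}$. Taking
the supremum over $\pi$ for general $h$ then gives \eqref{eq:tangent}.
\end{proof}

\section{Explicit Form of the Value Function}\label{sec:value}

The proof of optimality is complete. In \cite{PYY}, the function $v_{b^*}$ is also
written in terms of scale functions. We deduce that expression from \eqref{eq:tangent}.

\begin{corollary}\label{cor:value}
Suppose that Assumptions~\ref{as:mean} and~\ref{as:drift} hold, and let
$w:=\beta Z-f(b^*)W$. For every $x\in\R$,
\begin{align}
v(x)&=\frac\delta q-\beta\int_x^\infty p_{b^*}(y)\dd y\label{eq:v1}\\
&=\frac{\beta\psi'(0+)-f(b^*)}{q}+\int_0^xw(y)\dd y
+\delta\int_{b^*}^x\WW(x-y)\big(w(y)-1\big)\dd y .\label{eq:v2}
\end{align}
\end{corollary}

Expanding $w$ in \eqref{eq:v2} gives the formula of \cite{PYY}.

\begin{proof}
Write $b=b^*$ and $p=p_{b^*}$. For $x<y$, applying \eqref{eq:tangent} at both points
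gives
\[
\beta p(y)(y-x)\le v(y)-v(x)\le\beta p(x)(y-x).
\]
Thus $v$ is Lipschitz and $v'=\beta p$ almost everywhere. Since $v_0\le v\le\delta/q$,
Lemma~\ref{lem:basic}(i) gives $v(\infty)=\delta/q$. This proves \eqref{eq:v1}.

Let a hat denote the Laplace transform on $[0,\infty)$, and take $\theta$ large. We have
$(\psi(\theta)-q)\hat u_b(\theta)=\psi(\theta)/\theta-k(b)$ and, integrating by parts,
\[
\int_b^\infty e^{-\theta y}u_b'(y)\dd y
=\theta\hat u_b(\theta)-\theta\int_0^be^{-\theta y}u_b(y)\dd y-e^{-\theta b}\nu(b).
\]
Transforming \eqref{eq:KL} therefore gives
\[
(\psi_Y(\theta)-q)\,\hat p(\theta)=\frac{\psi(\theta)}\theta-k(b)
-\delta\theta\int_0^be^{-\theta y}u_b(y)\dd y-\delta e^{-\theta b}\nu(b).
\]
If $b>0$, then $\beta\nu(b)=1$, so \eqref{eq:fg} gives $f(b)=\beta k(b)$ and
$w=\beta u_b$. If $b=0$, then \eqref{eq:fg} and $\varphi J(0)=1/\delta$ give
$f(0)+\delta=\beta k(0)+\delta\beta\nu(0)$. In both cases,
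\begin{equation}\label{eq:LT}
(\psi_Y(\theta)-q)\,\beta\hat p(\theta)=\frac{\beta\psi(\theta)}\theta-f(b)
-\delta\theta\int_0^be^{-\theta y}w(y)\dd y-\delta e^{-\theta b}.
\end{equation}

Let $H(x)$ be the sum of the two integral terms in \eqref{eq:v2}. Then
\[
\theta\hat H(\theta)=\hat w(\theta)+\frac{\delta\theta}{\psi_Y(\theta)-q}
\Big(\hat w(\theta)-\int_0^be^{-\theta y}w(y)\dd y-\frac{e^{-\theta b}}\theta\Big).
\]
Since $(\psi(\theta)-q)\hat w(\theta)=\beta\psi(\theta)/\theta-f(b)$, comparison with
\eqref{eq:LT} shows that $\theta\hat H(\theta)=\beta\hat p(\theta)$. As $H$ is
continuous, $H(x)=\beta\int_0^xp(y)\dd y=v(x)-v(0)$ for $x\ge0$. For $x<0$, both $H(x)$
and $v(x)-v(0)$ equal $\beta x$.

It remains to find $v(0)$. Because $p$ is bounded, both sides of \eqref{eq:LT} are
analytic in $\theta>0$, so the identity holds for all such $\theta$. Letting
$\theta\downarrow0$ yields
$-q\beta\int_0^\infty p(y)\dd y=\beta\psi'(0+)-f(b)-\delta$. By \eqref{eq:v1},
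$v(0)=(\beta\psi'(0+)-f(b))/q$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under the assumptions of \cite{PYY}, the optimality of the refraction-reflection strategy
follows from the elementary inequality \eqref{eq:fixed}, the Markov property and the sign
condition \eqref{eq:sign}. The slope of the value function, which had to be found before
optimality could be verified in \cite{PYY,Noba}, is here a consequence of the same
comparison.

Lemma~\ref{lem:path} uses neither the law of $X$ nor the rule by which the candidate pays
dividends. It may therefore be useful in other control problems that combine a bounded
rate with costly reflection.

\end{document}
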